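# Cube-Root Regret for Policy Maximization Under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment given to one unit of a network can change the outcomes of its neighbors, and these effects must often be learned while treatments are being assigned. Gleich, Laber and Volfovsky proposed a Thompson sampling algorithm for this problem. For $n$ nodes, $T$ periods and $D$ parameters, they bounded its Bayesian regret by $O(D\sqrt{nT}\log(nT))$. We show that the same algorithm does polynomially better. In their shared, grouped and node-specific reward models, with a Gaussian prior and Gaussian noise, its Bayesian regret is $\widetilde O(nD+D^{2/3}(nT)^{1/3})$ on every exogenous sequence of networks. We prove a matching lower bound on networks of degree two, for horizons up to order $n^5D$. The exponent $1/3$ extends to sub-Gaussian noise, to every design with finitely many possible rows, and to every bounded prior with a bounded density. No gap, margin or diversity condition is needed.

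## 1 INTRODUCTION

Platforms that hand out discounts and agencies that distribute vaccines have to learn what a treatment does while deciding who receives it. When individuals are connected, a treatment also reaches the peers of its recipient. This **interference** couples the decisions made in a period, so the agent faces a bandit problem with exponentially many arms. If the network changes over time, so do the arms.

Gleich, Laber and Volfovsky (2025), hereafter GLV, observed that standard restrictions on interference make node rewards linear in a parameter $\theta\in\mathbb R^D$. Their main theorem assumes that $\|\theta\|_2\le c_1$ and that every design matrix has spectral norm at most $c_2$. It states that Thompson sampling satisfies

$$\mathrm{BayesRegret}(n,T)=O\big(D\sqrt{nT}\log(nT)\big).\tag{1}$$

They also state a lower bound of order $D\sqrt{nT}$. That bound uses effects of size $1/\sqrt{nT}$, which shrink with the horizon. It therefore does not determine the regret under a fixed prior, such as the Gaussian prior the algorithm uses.

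Our starting point is that (1) charges the agent for every estimation error, although a small error matters only when two allocations are nearly tied. If the networks are generated without reference to $\theta$, the prior makes near ties rare. An error of size $\varepsilon$ then costs about $\varepsilon^2$ per node, rather than $\varepsilon$. Learning the relevant effects to accuracy $\varepsilon$ costs about $D/\varepsilon$ in total. Balancing $nT\varepsilon^2$ against $D/\varepsilon$ suggests the rate $D^{2/3}(nT)^{1/3}$. The difficulty is to prove this without paying for the number of allocations, and without assuming that direct and spillover effects can be separated in the data.

We make three contributions. Theorem 1 proves this rate for the unmodified algorithm of GLV, lowering the exponents of $D$ and $nT$ in (1). Theorem 2 obtains $(nT)^{1/3}$ for general designs, priors and noise. Theorem 3 shows that no policy improves on Theorem 1 by more than logarithmic factors over a wide range of horizons, and that square-root regret returns if the networks may depend on $\theta$.

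## 2 BACKGROUND

**Bandits with Interference.** Agarwal et al. (2024) study a fixed network under general neighborhood interference. GLV allow the network to change, using the structural assumptions of Sussman and Airoldi (2017). Later work considers networks that are unknown or partly known (Gleich et al., 2026; Wang et al., 2026). The explore-then-commit bound of Gleich et al. (2026) still pays $\widetilde O(D\sqrt{nT})$ after the network has been recovered. The model is also a linear combinatorial semi-bandit. Wen et al. (2015) analyze Thompson sampling for that class, and Takemura et al. (2021) determine its minimax rate.

**Bayesian Regret Under a Fixed Prior.** For linear-Gaussian bandits, Zhu et al. (2026) prove a bound of $\widetilde O(D\sqrt T)$ plus a burn-in term, and show that $D\sqrt T$ is unavoidable on the sphere. Polylogarithmic bounds are known for a fixed finite set of arms (Lai, 1987; Atsidakou et al., 2023). The closest rate to ours is the $\widetilde O(T^{1/3})$ Bayesian regret of LinUCB proved by Raghavan et al. (2020) for independent, randomly perturbed contexts. The principle that rare ties give fast rates also underlies margin conditions (Goldenshluger and Zeevi, 2013).

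**Tools.** We use the posterior matching argument of Russo and Van Roy (2014). Controlling the Hessian of a smoothed maximum by Gaussian integration by parts is familiar from online linear optimization (Abernethy et al., 2014). Lemma 2 applies this once under the posterior and once under the prior. Lemma 4 is a quantitative isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006), proved by the injective shift of Ta-Shma (2015). The lower bound uses balanced words, Farey fractions, and one-sided feedback as in apple tasting (Helmbold et al., 2000).

## 3 MODEL SETUP

In period $t$ the agent sees a network $A_t$ on $n$ nodes. We let $A_t$ include any node labels, features and budget, so that it determines a nonempty set $\mathcal Z_t\subseteq\{0,\dots,L\}^n$ of feasible allocations. The agent picks $Z_t\in\mathcal Z_t$ and observes the $n$ node rewards

$$r_t=H(Z_t;A_t)\,\theta+\epsilon_t,$$

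where $H$ is a known $n\times D$ design and $\theta$ is drawn from a prior.

### 3.1 Assumptions

**Assumption 1.** The errors $\epsilon_{t,i}$ are 1-sub-Gaussian, and are independent of each other and of $\theta$.

**Assumption 2.** The sequence $(A_1,\dots,A_T)$ is exogenous: it is independent of $\theta$, the errors and the agent's randomization, taken together.

Assumption 2 covers a fixed network, independently sampled networks, and any sequence chosen in advance by an adversary who knows the prior and the algorithm. GLV do not state it. Theorem 3(b) shows that our rate requires it.

### 3.2 Reward Function Specification

Under symmetric and additive neighborhood interference (SANIA), a node's mean reward is a direct effect of its own treatment plus a spillover effect determined by the treatment counts among its neighbors.

In the **grouped model**, treatments are binary, degrees are at most $d$, and each node carries an observed label in $\{1,\dots,G\}$ that may change over time. A node $i$ with label $g$ receives

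$$r_{t,i}=Z_{t,i}\,\mu_g+\sum_{k=1}^{d}\gamma_{g,k}\,\mathbf 1\{i\text{ has exactly }k\text{ treated neighbors}\}+\epsilon_{t,i}.$$

Here $D=G(d+1)$. The case $G=1$ is the shared model of GLV. Giving each node its own label yields their node-specific model.

### 3.3 Design Matrix

Let $\mathcal V$ be the set of nonzero rows that $H$ can have. We assume that $K=|\mathcal V|$ is finite and positive. Finiteness is automatic when $H$ depends only on the allocation, the adjacency matrix, finitely many labels, and features that are fixed over time. This includes the latent feature model simulated by GLV.

We use three constants of the design.

- $b\ge1$ bounds the number of nodes that share one nonzero row in one period. We may always take $b=n$. For a 0/1 design with $\|H\|_2\le c_2$ we may take $b=c_2^2$.
- $s=\max_{v\in\mathcal V}\|v\|_1$.
- $\kappa$ is the least number with the following property. For every nonempty $\mathcal W\subseteq\mathcal V$ and every $\delta\in\mathbb R^D$, some $\delta'$ satisfies
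$$v^\top\delta'=v^\top\delta\ \text{ for all }v\in\mathcal W,\qquad \|\delta'\|_\infty\le\kappa\max_{v\in\mathcal W}|v^\top\delta|.\tag{2}$$

Supplement A shows that $1/s\le\kappa<\infty$. It also shows that grouped SANIA models with $L$ treatment levels have $K\le(L+1)D$, $s\le2$ and $\kappa\le2L+1$.

### 3.4 Regret

Let $\mathcal X_t=\{H(Z;A_t)^\top\mathbf 1_n:Z\in\mathcal Z_t\}$. Let $Z_t(\vartheta)$ maximize the total mean reward under the parameter $\vartheta$, with ties broken in a fixed order, and let $x_t(\vartheta)\in\mathcal X_t$ be the corresponding vector. Then

$$\mathrm{BayesRegret}(n,T)=\sum_{t=1}^T\mathbb E\big[x_t(\theta)^\top\theta-\mathbf 1_n^\top H(Z_t;A_t)\theta\big].$$

## 4 THOMPSON SAMPLING UNDER NETWORK INTERFERENCE

### 4.1 Thompson Sampling Algorithm

Let $\mathcal F_t$ denote the data from periods before $t$.

> **Algorithm 1** (GLV). In each period $t$, observe $A_t$, draw $\tilde\theta_t$ from the posterior of $\theta$ given $\mathcal F_t$, play $Z_t=Z_t(\tilde\theta_t)$, and observe $r_t$.

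In the **Gaussian setting**, $\theta\sim N(0,\lambda^{-1}I)$ and $\epsilon_{t,i}\sim N(0,1)$. Writing $H_j=H(Z_j;A_j)$, the posterior is $N(\hat\theta_t,V_t^{-1})$ with

$$V_t=\lambda I+\sum_{j<t}H_j^\top H_j,\qquad \hat\theta_t=V_t^{-1}\sum_{j<t}H_j^\top r_j .$$

These are the updates that GLV implement. For other priors and errors we analyze sampling from the exact posterior, as the reduction behind (1) also requires.

### 4.2 Regret Analysis

We begin with the main upper bound. All proofs are in Supplement B.

**Theorem 1.** *In the grouped model and the Gaussian setting, under Assumptions 1 and 2 and for arbitrary feasible sets, Algorithm 1 satisfies*

$$\mathrm{BayesRegret}(n,T)\le\sqrt{2\log(2DT)}\left[\frac{6bD}{\sqrt\lambda}+5\lambda^{1/6}D^{2/3}(nT)^{1/3}\big(2+\log(nT)\big)^{2/3}\right].$$

The first term is a burn-in cost. Under the bound $\|H\|_2\le c_2$ assumed in (1), it is $\widetilde O(D)$. Without that bound it is $\widetilde O(nD)$, which Theorem 3 shows to be unavoidable.

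The proof splits the posterior covariance into well estimated and poorly estimated directions. Integration by parts shows that the former cost only their variance. A deterministic counting argument limits the cost of the latter.

For general priors we use the following condition. A prior is **$\phi$-regular** if it has a density bounded above by an integrable function $\psi$ such that

$$\int\big[\psi(y)-\psi(y+u(y))\big]\,dy\le\phi\,\sup_y\|u(y)\|_1\tag{3}$$

for every bounded measurable $u:\mathbb R^D\to\mathbb R^D$. Supplement A verifies two examples:

- A prior on $\{\|\theta\|_2\le c_1\}$ whose density is at most $M$ times the uniform density has $\phi=MD/c_1$.
- The prior $N(0,\lambda^{-1}I)$ has $\phi=\sqrt\lambda\,(1+\sqrt{2\log(2D)})$.

**Theorem 2.** *Consider any design as in Section 3.3, under Assumptions 1 and 2. Suppose that the prior is $\phi$-regular and that $\mathbb P(|v^\top\theta|>z)\le2e^{-z^2/(2B^2)}$ for all $v\in\mathcal V$ and $z>0$. Put $\ell=\log(2KnT)$. For an absolute constant $C$, Algorithm 1 satisfies*

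$$\mathrm{BayesRegret}(n,T)\le Cs\kappa\Big[KbB\sqrt\ell+\min\Big\{(\kappa\phi K^2D)^{1/3}(nT)^{1/3}\,\ell,\ \sqrt{KnT\ell}\Big\}\Big].$$

The boundedness assumptions of GLV give the tail condition with $B=c_1c_2$. For grouped SANIA models with a fixed number of treatment levels, the leading term is

$$O\big(\phi^{1/3}D\,(nT)^{1/3}\log(DnT)\big).$$

The second entry of the minimum is the standard bound of Russo and Van Roy (2014) applied row by row. It needs no regularity, and we include it for comparison.

We next show that Theorem 1 is near-optimal.

**Theorem 3.** *Consider the grouped model with $d\ge2$, $G\ge3$ and no budget, in the Gaussian setting with $\lambda=1$. There is an absolute constant $c>0$ such that the following hold.*

*(a) If $G\le T\le n^5G$, there is a deterministic sequence of labeled networks of maximum degree at most two on which every policy has*
$$\mathrm{BayesRegret}(n,T)\ge c\big(nG+G^{2/3}(nT)^{1/3}\big).$$

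*(b) If $G\le T\le n^3G$, there is a sequence of such networks, depending on $\theta$, on which every policy has $\mathrm{BayesRegret}(n,T)\ge c\sqrt{GnT}$.*

For bounded $d$ we have $G=\Theta(D)$. In the range of part (a), the optimal Bayesian regret against the worst exogenous sequence is therefore

$$\widetilde\Theta\big(nD+D^{2/3}(nT)^{1/3}\big).$$

Algorithm 1 attains it without knowing $T$. In particular, its regret stays $\widetilde O(nD)$ until $T=n^2D$, at which point the rate in (1) has grown to $(nD)^{3/2}$.

**Comparison to previous approaches**

- **Network Bandits.** Theorem 1 replaces $D\sqrt{nT}$ by $D^{2/3}(nT)^{1/3}$. This does not conflict with lower bounds built from shrinking effects. For example, at $\lambda=nT/D$ the second term of Theorem 1 is $\widetilde O(\sqrt{DnT})$.
- **Linear Semi-Bandits.** The minimax rate of Takemura et al. (2021) is $\widetilde\Theta(nD+D\sqrt{nT})$. The row-by-row argument gives $\widetilde O(nD+\sqrt{DnT})$ in the grouped model. Up to logarithms, our Bayesian bound with $\lambda=1$ never exceeds either. It is of smaller order once $T\gg n$ and $T\gg nD$, respectively.
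- **Fast Bayesian Rates.** The linear bandit bound of Atsidakou et al. (2023) concerns a fixed action set and depends on its smallest gap. The bound of Raghavan et al. (2020) needs independent Gaussian perturbations of the arms, and grows as the $2/3$ power of their number. Our arms are unperturbed, exponentially many, and may change arbitrarily.

## 5 CONCLUSION

Under a fixed regular prior and exogenous networks, Thompson sampling has cube-root Bayesian regret. For the Gaussian grouped model with bounded degree, the dependence on $n$, $T$ and $D$ is optimal up to logarithms for horizons up to order $n^5D$. The upper bounds hold at all horizons, but we have not determined the optimal rate beyond that range. It also remains open whether the factor $D^{2/3}$ can be attained in the generality of Theorem 2.

---

# Supplementary Materials

## A Constants of the Design and the Prior

**General designs.** For each $\mathcal W$, the orthogonal projection of $\delta$ onto the span of $\mathcal W$ is a linear function of $(v^\top\delta)_{v\in\mathcal W}$, and it satisfies the equalities in (2). There are finitely many sets $\mathcal W$, so $\kappa<\infty$. Taking $\mathcal W=\{v\}$ and using $|v^\top\delta'|\le s\|\delta'\|_\infty$ gives $s\kappa\ge1$.

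**SANIA designs.** Suppose each group has $L$ direct effects and its own set of spillover effects. Each row selects at most one effect of each kind, from a single group. Hence $s\le2$ and $K\le(L+1)D$.

To bound $\kappa$, negate the spillover coordinates and add a ground coordinate fixed at zero. Up to sign, each $v^\top\delta$ is then a difference of two coordinates, so $\mathcal W$ is the edge set of a graph on the coordinates. Choose a root in each component, using the ground as the root of its component. Obtain $\delta'$ by subtracting from each coordinate the value at its root. This preserves the differences along edges.

A simple path from a root stays within one group, apart from possibly starting at the ground. No two spillover coordinates are adjacent, so the path has at most $2L+1$ edges. Summing differences along it gives $\kappa\le2L+1$.

**Regular priors.** Let $a=\sup_y\|u(y)\|_1$. For the bounded example, let $\psi$ be $M$ times the uniform density on the ball. Then $\psi(y+u(y))=\psi(y)$ whenever $\|y\|_2\le c_1-a$. The left side of (3) is thus at most $M[1-(1-a/c_1)_+^D]\le MDa/c_1$.

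For the Gaussian example, let $\psi$ be the density itself. Since $e^z\ge1+z$,

$$\psi(y+u(y))\ge\psi(y)\big(1-\lambda a\|y\|_\infty-\lambda a^2/2\big).$$

We use, here and below, the standard bound

$$\mathbb E\max_{j\le m}|\xi_j|\le\sqrt{2\log(2m)}\tag{4}$$

for standard normal variables with arbitrary dependence. The left side of (3) is at most $\min\{1,\ a\sqrt{2\lambda\log(2D)}+\lambda a^2/2\}$. This is at most $a\sqrt\lambda\,(1+\sqrt{2\log(2D)})$.

## B Missing Proofs

For Theorems 1 and 2 we condition on the whole network sequence. By Assumption 2, this changes neither the prior nor the posteriors. The maps $x_t(\cdot)$ are then deterministic. Given $\mathcal F_t$, the vectors $\theta$ and $\tilde\theta_t$ are independent and identically distributed.

Let $n_t(v)$ be the number of rows of $H(Z_t;A_t)$ equal to $v$, and let $N_t(v)=\sum_{j<t}n_j(v)$. Then $x_t(\tilde\theta_t)=\sum_vn_t(v)v$ and $\sum_vN_{T+1}(v)\le nT$.

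**Lemma 1.** *For every nonincreasing $f:[0,\infty)\to[0,\infty)$ and every $v\in\mathcal V$,*
$$\sum_{t=1}^Tn_t(v)f(N_t(v))\le bf(0)+\int_0^{N_{T+1}(v)}f(z)\,dz.$$

*Proof.* Drop $v$ from the notation. Since $n_t\le b$,
$$n_tf(N_t)\le n_tf(N_{t+1})+b\,[f(N_t)-f(N_{t+1})].$$
The first term on the right is at most $\int_{N_t}^{N_{t+1}}f$, and the second telescopes. ∎

### B.1 Proof of Theorem 1

The next lemma handles the well estimated directions. The matrix $\Lambda$ may depend on the data in any way.

**Lemma 2.** *In the Gaussian setting, let $\Lambda$ be an $\mathcal F_t$-measurable symmetric matrix with $0\preceq\Lambda\preceq qI$ for a constant $q$. Then*
$$\mathbb E\big[x_t(\theta)^\top\Lambda V_t(\theta-\hat\theta_t)\big]\le q\lambda\,\mathbb E\big[x_t(\theta)^\top\theta\big].$$

*Proof.* If $X\sim N(m,V^{-1})$ and $F$ is a bounded smooth vector field with bounded derivative, integration by parts gives Stein's identity
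$$\mathbb E[F(X)^\top V(X-m)]=\mathbb E[\operatorname{div}F(X)].$$

For $\eta>0$, put $h_\eta(\vartheta)=\eta\log\sum_{x\in\mathcal X_t}\exp(x^\top\vartheta/\eta)$. This function is deterministic, smooth and convex, with bounded gradient and Hessian. Therefore

$$\begin{aligned}
\mathbb E\big[\nabla h_\eta(\theta)^\top\Lambda V_t(\theta-\hat\theta_t)\big]
&=\mathbb E\operatorname{tr}\big(\Lambda\nabla^2h_\eta(\theta)\big)&&\text{by Stein's identity given }\mathcal F_t\\
&\le q\,\mathbb E\operatorname{tr}\nabla^2h_\eta(\theta)&&\text{since }\nabla^2h_\eta\succeq0\\
&=q\lambda\,\mathbb E\big[\nabla h_\eta(\theta)^\top\theta\big]&&\text{by Stein's identity under the prior.}
\end{aligned}$$

The gradient lies in the convex hull of $\mathcal X_t$. As $\eta\to0$, it converges to $x_t(\cdot)$ outside finitely many hyperplanes. Dominated convergence completes the proof. ∎

We now choose the directions. In the next lemma, $U_t$ indexes those that are poorly estimated.

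**Lemma 3.** *In the grouped model, fix $\rho>0$. There are $\mathcal F_t$-measurable vectors $w_{t,1},\dots,w_{t,D}$, orthonormal for the inner product defined by $V_t$, and $\mathcal F_t$-measurable sets $U_t\subseteq\{1,\dots,D\}$, such that on every sample path*

$$\sum_{j\notin U_t}w_{t,j}w_{t,j}^\top\preceq\frac2\rho I\quad\text{for all }t,\tag{5}$$

$$\sum_{t=1}^T\sum_{j\in U_t}\sum_{v\in\mathcal V}n_t(v)\,|w_{t,j}^\top v|\le\frac{6bD}{\sqrt\lambda}+2D\sqrt\rho\,\big(2+\log(nT)\big).\tag{6}$$

*Proof.* The matrix $V_t$ is block diagonal with one block per group, and each row involves one block. It suffices to treat a single group, with $d+1$ in place of $D$.

Let $e_0$ correspond to $\mu_g$ and $e_k$ to $\gamma_{g,k}$. The rows are $e_0$, which we call type $0$, and $e_k$ and $e_0+e_k$, which we call type $k$. Suppressing $t$, define for $1\le k\le d$

$$a_k=N(e_0+e_k),\qquad a_k'=\lambda+N(e_k),\qquad p_k=\frac{a_k}{a_k+a_k'},\qquad J_k=\frac{a_ka_k'}{a_k+a_k'}.$$

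Also put $J_0=N(e_0)$ and $J=\lambda+\sum_{k=0}^dJ_k$. Completing squares gives

$$\begin{aligned}
\vartheta^\top V\vartheta&=(\lambda+J_0)\vartheta_0^2+\sum_{k\ge1}\big[a_k(\vartheta_0+\vartheta_k)^2+a_k'\vartheta_k^2\big]\\
&=J\vartheta_0^2+\sum_{k\ge1}(a_k+a_k')(\vartheta_k+p_k\vartheta_0)^2 .
\end{aligned}$$

Hence the vectors

$$w_0=\frac{e_0-\sum_{k\ge1}p_ke_k}{\sqrt J},\qquad w_k=\frac{e_k}{\sqrt{a_k+a_k'}}\quad(1\le k\le d)$$

are $V$-orthonormal. Put $k\ge1$ in $U$ when $a_k+a_k'<\rho$, and put $0$ in $U$ when $J<(d+1)\rho$.

The indices $k\ge1$ outside $U$ together contribute at most $I/\rho$ to (5). If $0\notin U$, then $\|w_0\|_2^2\le(d+1)/J\le1/\rho$. This proves (5).

For (6), first take $k\ge1$. Only the two rows of type $k$ have $w_k^\top v\ne0$, and for each of them

$$\mathbf 1\{k\in U\}\,|w_k^\top v|\le\mathbf 1\{N(v)<\rho\}\,(\lambda+N(v))^{-1/2}.$$

By Lemma 1, the indices $k\ge1$ contribute at most $2d\,(b/\sqrt\lambda+2\sqrt\rho)$ in total.

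Now consider the index $0$. If it is never in $U_t$, it contributes nothing. Otherwise let $J_k^*$ be the value of $J_k$ in the last period $t\le T$ with $0\in U_t$. Then $\sum_{k=0}^dJ_k^*<(d+1)\rho$, so Cauchy–Schwarz gives

$$\sum_{k=0}^d\sqrt{J_k^*}\le(d+1)\sqrt\rho .\tag{7}$$

For $v=e_0$, $e_0+e_k$ and $e_k$, the quantity $\sqrt J\,|w_0^\top v|$ equals $1$, $1-p_k$ and $p_k$, respectively. For a row $v$ of any type $k\ge0$, this quantity is at most $1$, and it is at most $J_k/N(v)$ if $N(v)>0$. Moreover, $J\ge\max\{\lambda,J_k\}$, and $J_k$ is nondecreasing in time. Whenever $0\in U$, we therefore have

$$|w_0^\top v|\le\min\Big\{\lambda^{-1/2},\ \sqrt{J_k^*}\big/N(v)\Big\},$$

where the minimum is read as $\lambda^{-1/2}$ if $N(v)=0$.

Apply Lemma 1 and split the integral at $1$. The row $v$ contributes at most $2b/\sqrt\lambda+\sqrt{J_k^*}\log(nT)$. There are at most two rows of each type, so by (7) the index $0$ contributes at most

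$$4(d+1)b/\sqrt\lambda+2(d+1)\sqrt\rho\,\log(nT).$$

Adding the two contributions proves (6). ∎

*Proof of Theorem 1.* Since $\theta$ and $\tilde\theta_t$ are conditionally independent with the same law,
$$\mathbb E[x_t(\tilde\theta_t)^\top\theta]=\mathbb E[x_t(\tilde\theta_t)^\top\hat\theta_t]=\mathbb E[x_t(\theta)^\top\hat\theta_t].$$
The regret of period $t$ is thus $\mathbb E[x_t(\theta)^\top(\theta-\hat\theta_t)]$.

Let $\Lambda_t$ be the matrix on the left of (5). Orthonormality gives $\sum_jw_{t,j}w_{t,j}^\top V_t=I$, so this regret equals

$$\mathbb E\big[x_t(\theta)^\top\Lambda_tV_t(\theta-\hat\theta_t)\big]+\mathbb E\sum_{j\in U_t}\big(w_{t,j}^\top x_t(\theta)\big)\,w_{t,j}^\top V_t(\theta-\hat\theta_t).\tag{8}$$

By Lemma 2, the bound $\|x_t(\theta)\|_1\le2n$, and (4), the first term is at most

$$\frac{2\lambda}\rho\cdot2n\,\mathbb E\|\theta\|_\infty\le\frac{4n\sqrt\lambda}{\rho}\sqrt{2\log(2D)}.$$

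In the second term of (8), everything other than $\theta$ is $\mathcal F_t$-measurable, so we may replace $\theta$ by $\tilde\theta_t$. Each $\xi_{t,j}=w_{t,j}^\top V_t(\tilde\theta_t-\hat\theta_t)$ is standard normal, and $x_t(\tilde\theta_t)=\sum_vn_t(v)v$. Because (6) holds on every path, the sum of these terms over $t$ is at most $\mathbb E\max_{t,j}|\xi_{t,j}|$ times the right side of (6).

Writing $\ell_0=2+\log(nT)$ and using (4) again, we obtain

$$\mathrm{BayesRegret}(n,T)\le\sqrt{2\log(2DT)}\left[\frac{6bD}{\sqrt\lambda}+\frac{4nT\sqrt\lambda}{\rho}+2D\ell_0\sqrt\rho\right].$$

Choose $\rho^{3/2}=4nT\sqrt\lambda/(D\ell_0)$. The last two terms then sum to $3\cdot4^{1/3}\lambda^{1/6}(D\ell_0)^{2/3}(nT)^{1/3}$, and $3\cdot4^{1/3}<5$. ∎

### B.2 Proof of Theorem 2

Without a Gaussian posterior, we replace Lemma 2 by an isolation lemma. Its bound does not depend on the number of allocations.

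**Lemma 4.** *Let $\theta$ have a $\phi$-regular prior, let $\mathcal X\subset\mathbb R^D$ be finite and nonempty, and let $a>0$. With probability at least $1-\phi a\max_{x\in\mathcal X}\|x\|_1$, there is an $x\in\mathcal X$ such that*
$$(x-x')^\top\theta\ge\frac a2\|x-x'\|_2^2\qquad\text{for all }x'\in\mathcal X.\tag{9}$$

*Proof.* For $y\in\mathbb R^D$, let $x^\circ(y)$ maximize $x^\top y+\frac a2\|x\|_2^2$ over $\mathcal X$, with ties broken in a fixed order. The sets $S_x=\{y:x^\circ(y)=x\}$ partition $\mathbb R^D$. If $y\in S_x$ and $\vartheta=y+ax$, then for every $x'\in\mathcal X$,

$$(x-x')^\top\vartheta\ge\frac a2\big(\|x'\|_2^2-\|x\|_2^2\big)+a\,x^\top(x-x')=\frac a2\|x-x'\|_2^2 .$$

So (9) holds on $S_x+ax$. In particular, $x$ is the unique maximizer of $x'\mapsto x'^\top\vartheta$ there, so the sets $S_x+ax$ are disjoint. The prior probability of the complement of their union is at most

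$$\int\psi-\sum_{x}\int_{S_x}\psi(y+ax)\,dy=\int\big[\psi(y)-\psi(y+ax^\circ(y))\big]\,dy .$$

Now apply (3). ∎

*Proof of Theorem 2.* Write $x=x_t(\theta)$, $\tilde x=x_t(\tilde\theta_t)$ and $\delta=\tilde\theta_t-\theta$. Exchanging $\theta$ and $\tilde\theta_t$ shows that the regret of period $t$ equals $\mathbb E[(\tilde x-x)^\top\tilde\theta_t]$.

**Step 1: Confidence Sets.** Let $\beta^2=2\log(4K(nT)^3)\le6\ell$. Let $\bar r_t(v)$ be the average reward observed with row $v$ before period $t$. Let $\mathcal C_t$ be the set of $\vartheta$ such that, for every $v\in\mathcal V$,

$$|v^\top\vartheta|\le\beta B,\qquad\text{and}\qquad|v^\top\vartheta-\bar r_t(v)|\le\beta/\sqrt{N_t(v)}\ \text{ if }N_t(v)>0.$$

Order the observations by period and then by node. Each row is determined before its error is drawn. By the sub-Gaussian martingale bound, the probability that row $v$ is observed at least $N$ times and its first $N$ errors sum to more than $\beta\sqrt N$ in absolute value is at most $2e^{-\beta^2/2}$. A union bound gives

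$$\mathbb P(\theta\notin\mathcal C_t)\le2K(nT+1)e^{-\beta^2/2}\le(nT)^{-2}.$$

The same holds for $\tilde\theta_t$, because $\mathcal C_t$ is determined by $\mathcal F_t$.

Let $\mathcal G_t=\{\theta,\tilde\theta_t\in\mathcal C_t\}$. We always have $|(\tilde x-x)^\top\tilde\theta_t|\le2n\max_v|v^\top\tilde\theta_t|$. The tail condition gives $\mathbb E\max_v|v^\top\tilde\theta_t|^2\le4KB^2$. By Cauchy–Schwarz, the events $\mathcal G_t^c$ contribute at most $6B\sqrt K$ to the total regret. On $\mathcal G_t$,

$$|v^\top\delta|\le\omega(N_t(v))\quad\text{for all }v\in\mathcal V,\qquad\text{where }\ \omega(N)=2\beta\min\{B,N^{-1/2}\}.$$

**Step 2: Splitting the Error.** Fix $\rho>0$. Put $\eta=\kappa\,\omega(\rho)$ and $\mathcal W=\{v:N_t(v)\ge\rho\}$. On $\mathcal G_t$, property (2) supplies a vector $\delta'$ with $\|\delta'\|_\infty\le\eta$ and $v^\top(\delta-\delta')=0$ for $v\in\mathcal W$. If $\mathcal W$ is empty, take $\delta'=0$.

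For $v\notin\mathcal W$, since $\omega$ is nonincreasing and $s\kappa\ge1$,
$$|v^\top(\delta-\delta')|\le\omega(N_t(v))+s\kappa\,\omega(\rho)\le2s\kappa\,\omega(N_t(v)).$$

Let $f(N)=2s\kappa\,\omega(N)\mathbf 1\{N<\rho\}$, and let $n_t^*(v)$ count the rows equal to $v$ under the allocation $Z_t(\theta)$. Writing $\tilde\theta_t=(\theta+\delta')+(\delta-\delta')$, we find that on $\mathcal G_t$

$$(\tilde x-x)^\top\tilde\theta_t\le Y_t+\sum_v\big(n_t(v)+n_t^*(v)\big)f(N_t(v)),\tag{10}$$

where
$$Y_t=\max_{x'\in\mathcal X_t}\big\{\eta\|x'-x\|_1-(x-x')^\top\theta\big\}.$$

Both terms on the right of (10) are nonnegative, so we may drop the restriction to $\mathcal G_t$ when taking expectations. Given $\mathcal F_t$, the counts $n_t^*(v)$ and $n_t(v)$ have the same law. By Lemma 1, the expected total of the second term over all periods is at most

$$8s\kappa\beta K\big(bB+2\sqrt\rho\big).$$

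**Step 3: The Cost of Small Errors.** The variable $Y_t$ is a function of $\theta$ alone, and $0\le Y_t\le2sn\eta$. If (9) holds for $\mathcal X_t$, the point it provides is $x_t(\theta)$, and

$$Y_t\le\max_{z\ge0}\big\{\eta\sqrt D\,z-az^2/2\big\}=\frac{\eta^2D}{2a}.$$

Lemma 4 with $a=\eta^2D/(2y)$ thus gives $\mathbb P(Y_t>y)\le\phi snD\eta^2/(2y)$ for every $y>0$. Integrating this bound over $[2s\eta/T,\ 2sn\eta]$ gives

$$\mathbb EY_t\le\frac{2s\eta}T+\frac12\phi snD\eta^2\log(nT).$$

Now use $\eta\le2\kappa\beta B$ in the first term and $\eta^2\le4\kappa^2\beta^2/\rho$ in the second. Together with Steps 1 and 2, this yields

$$\mathrm{BayesRegret}(n,T)\le C's\kappa\Big[KbB\sqrt\ell+K\sqrt{\rho\ell}+\frac{\kappa\phi DnT\ell^2}{\rho}\Big]$$

for an absolute constant $C'$. The choice $\rho=(\kappa\phi DnT/K)^{2/3}\ell$ gives the first entry of the minimum.

For the second entry, note that $(\tilde x-x)^\top\theta\le0$. Hence (10) also holds with $Y_t$ replaced by $0$ and $f$ replaced by $\omega$. By Lemma 1 and Cauchy–Schwarz, the regret is at most $6B\sqrt K+4Kb\beta B+8\beta\sqrt{KnT}$. ∎

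### B.3 Proof of Theorem 3

We build cycles on which treating a designated set of nodes pays off exactly when one direct effect exceeds a threshold. The thresholds decrease slowly over time, so the agent gets no free information about that effect before the threshold reaches it.

The regret of each period is nonnegative, so unused periods can be filled with arbitrary empty networks. Below, $c'$ denotes a positive absolute constant.

**Step 1: The Burn-In Term.** In each period $t\le G$, present the empty network with every node labeled $t$. The allocation is independent of $\mu_t$, so its expected reward is zero. The optimal allocation earns $n\,\mathbb E(\mu_t)_+=n/\sqrt{2\pi}$ in expectation. Every policy therefore has regret at least $nG/\sqrt{2\pi}$ on this sequence.

**Step 2: Hard Instance Construction.** Fix an integer $Q$ with $1\le Q\le n/4$. Let $\alpha_1>\dots>\alpha_R$ be the distinct fractions $y/p$ with $1\le y\le p\le Q$. Any two of them differ by at least $Q^{-2}$.

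At most $Q^2\sum_{k\ge2}k^{-2}\le2Q^2/3$ pairs in $\{1,\dots,Q\}^2$ have a common factor. At least half of the remaining pairs have $y\le p$. Hence $Q^2/6\le R\le Q^2$.

For such a fraction $\alpha=y/p$ and a label $g\le G-2$, define a network $A(g,\alpha)$ as follows.

- Let $q$ be the largest multiple of $p+y$ that is at most $n/2$. Since $p+y\le n/2$, we have $q>n/4$ and $q\ge2$.
- Form a cycle in which $q$ *sites* alternate with $q$ *links*. The other nodes are isolated. Links and isolated nodes have label $G$.
- Put $\sigma=1/(1+\alpha)\ge1/2$. Site $i$ has label $g$ if $\lfloor i\sigma\rfloor>\lfloor(i-1)\sigma\rfloor$, and label $G-1$ otherwise.

Since $q\sigma$ is an integer, this labeling has period $q$. Exactly $q\sigma$ sites have label $g$. Among any $k$ cyclically consecutive sites, the number with label $g$ is within $1$ of $k\sigma$.

Let $S$ be the set of treated sites. By additivity, the total mean reward is $F(S)$ plus a term that does not depend on $S$. Here $F(S)$ is the sum of the direct effects at sites and the spillover effects at links. Define

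$$\nu=\mu_g+\gamma_{G,2},\qquad u=-\mu_{G-1}-\gamma_{G,2},\qquad\Gamma=\gamma_{G,2}-2\gamma_{G,1},$$
$$\Delta=\sigma\nu-(1-\sigma)u=\sigma(\nu-\alpha u).$$

Treating no sites gives $F=0$, and treating all sites gives $F=q\Delta$. Any other $S$ is a union of maximal runs. A run of $k$ sites has $k-1$ links with two treated neighbors and two links with one. Its contribution to $F(S)$ is

$$\sum_{i\in\text{run}}\big(\mu_{\mathrm{label}(i)}+\gamma_{G,2}\big)-\Gamma\le k\Delta+|\nu+u|-\Gamma .$$

Let $\mathcal E=\{1\le u\le2,\ \Gamma\ge5,\ |\gamma_{G,2}|\le1\}$. This event does not involve $\mu_g$, and its probability is a positive absolute constant. On $\mathcal E\cap\{|\nu|\le3\}$ we have $F(S)\le|S|\Delta$ for every $S$.

Compare the agent's allocation with treating all sites or no sites, leaving the other treatments unchanged. On $\mathcal E\cap\{|\nu|\le3\}$, the regret of the period is at least

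$$\tfrac12|\nu-\alpha u|\cdot\begin{cases}|S|&\text{if }\nu<\alpha u,\\ q-|S|&\text{if }\nu>\alpha u.\end{cases}\tag{11}$$

For part (a), the sequence has one block for each $g\le G-2$. Block $g$ consists of $R$ phases of $m$ periods each, and phase $i$ uses $A(g,\alpha_i)$.

**Step 3: Information-Theoretic Bound.** Fix $g$, and fix all parameters other than $\mu_g$ so that $\mathcal E$ holds. Put $\varepsilon=1/(4Q^2)$. The intervals $[\alpha_iu-\varepsilon,\alpha_iu+\varepsilon]$ are disjoint and lie in $[-3,3]$. On $[-3,3]$, the conditional density of $\nu$ is at least $e^{-8}/\sqrt{2\pi}$.

Fix $i$ and $z\in[\varepsilon/2,\varepsilon]$. Let $\mathbb P_\pm$ be the laws of the history through phase $i$ of block $g$ when $\nu=\alpha_iu\pm z$. Let $\mathrm{Reg}_\pm$ be the corresponding expected regrets in block $g$.

Let $N$ be the total number of site treatments in phases $1,\dots,i$ of this block. Let $M=mq>mn/4$ be the number of site treatments possible in phase $i$. Under $\mathbb P_-$, the value $\nu$ lies at least $z$ below each of $\alpha_1u,\dots,\alpha_iu$. Thus (11) gives

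$$\mathrm{Reg}_-\ge\frac\varepsilon4\,\mathbb E_-N,\qquad\mathrm{Reg}_+\ge\frac\varepsilon4\,\mathbb E_+(M-N)_+ .$$

The parameter $\mu_g$ affects only the rewards of treated nodes with label $g$, and all of these are sites in block $g$. Their means differ by $2z$ under the two laws. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_-\,\|\,\mathbb P_+)\le2\varepsilon^2\,\mathbb E_-N .$$

If $\mathbb E_-N>1/(4\varepsilon^2)$, then $\mathrm{Reg}_-\ge1/(16\varepsilon)$. Otherwise Pinsker's inequality bounds the total variation distance by $1/2$, so
$$\mathbb P_-(N>M/2)+\mathbb P_+(N\le M/2)\ge1/2,$$
and $\mathrm{Reg}_-+\mathrm{Reg}_+\ge\varepsilon M/16$. In both cases,

$$\mathrm{Reg}_-+\mathrm{Reg}_+\ge\tfrac1{64}\min\{1/\varepsilon,\ \varepsilon mn\}.$$

Integrate over $z$ and sum over $i$, using the density bound and $R\varepsilon/2\ge1/48$. Then average over the other parameters and sum over the $G-2\ge G/3$ blocks. This gives

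$$\mathrm{BayesRegret}(n,T)\ge c'G\min\{Q^2,\ mn/Q^2\}.\tag{12}$$

**Step 4: Regret Analysis.** Let $\tau=T/G\ge1$.

*Part (a).* If $(n\tau)^{1/3}\le16n$, Step 1 proves the claim. Otherwise take

$$Q=\big\lfloor(n\tau)^{1/6}/4\big\rfloor,\qquad m=\big\lfloor\tau/Q^2\big\rfloor .$$

Then $Q\ge1$, and $Q\le n/4$ because $\tau\le n^5$. In this case $\tau>n^2$, so $Q^2\le(n\tau)^{1/3}\le\tau$ and $m\ge1$. The construction uses $(G-2)Rm\le T$ periods.

We have $mn/Q^2\ge n\tau/(2Q^4)\ge Q^2$ and $Q^2\ge(n\tau)^{1/3}/64$. By (12), the regret is at least a constant times $G(n\tau)^{1/3}=G^{2/3}(nT)^{1/3}$. This quantity also exceeds $nG$, which proves (a).

*Part (b).* If $\sqrt{n\tau}\le16n$, Step 1 again suffices. Otherwise take $Q=\lfloor(n\tau)^{1/4}/4\rfloor$ and $m=\lfloor\tau\rfloor$. Then $Q\ge1$, and $Q\le n/4$ because $\tau\le n^3$.

Let block $g$ now consist of a single phase of $m$ periods on $A(g,\alpha_i)$, where $\alpha_i$ is the fraction nearest to $\nu/u$. The two values $\nu=\alpha_iu\pm z$ of Step 3 select the same fraction. The other blocks do not depend on $\mu_g$, so the two values produce the same network sequence.

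Step 3 therefore applies, with $N$ counting site treatments in this single phase, and (12) holds. Finally, $mn/Q^2\ge Q^2\ge\sqrt{n\tau}/64$. The regret is at least a constant times $G\sqrt{n\tau}=\sqrt{GnT}$. ∎
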